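\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\title{Value-at-Risk without Sparsity:\\ A Square-Root Law for Polynomial Portfolios of Gaussian Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Least-squares Monte Carlo estimates value-at-risk (VaR) by fitting the portfolio value with $M$ basis functions on $N$ independent paths. Existing guarantees need either $N\gg M$ or a sparse coefficient vector. We show that neither is necessary when the risk factors are Gaussian with known law, the cash flows have bounded fourth moments, and their conditional means are polynomials of a fixed degree. For European portfolios, a polynomial-time algorithm attains accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\sqrt M\log M$ paths. If the portfolio delta also has bounded negative moments of a sufficiently high order, the minimax error is exactly of order $\min\{1,N^{-1/2}+\sqrt M/N\}$; the estimator attaining this rate is not shown to be computationally efficient. For Bermudan contracts whose exercise values are known Lipschitz functions of such polynomials, the first path count is multiplied only by a polynomial in the numbers of contracts and dates. Those paths yield a low-dimensional surrogate portfolio with nearly the same VaR, with no assumption on the continuation values.
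\end{abstract}

\section{Introduction}

To set its capital, a bank or an insurer needs a lower quantile of the value that its portfolio will have at a risk horizon $t_1$. For a contract with discounted exercise values $Z_\tau$, that value is
\begin{equation}\label{eq:U}
U=\esssup_{\tau}\E^{\mathbb Q}(Z_\tau\mid\text{information at }t_1),
\end{equation}
and the quantile is taken under the physical measure. The conditional expectation is rarely available in closed form. Nested simulation evaluates it by restarting the model in every scenario \cite{GJ,GH}. Least-squares Monte Carlo (LSM) avoids the restarts: it regresses the cash flows of one set of $N$ independent paths on $M$ basis functions and ranks the fitted values \cite{LS,BRS,BDM}.

The difficulty with LSM is the size of $M$. There are $176{,}851$ monomials of degree at most three in $100$ factors. Chen, Sit and Wong \cite{CSW} ask how many basis functions a given set of paths can support when the target is VaR. They state an error of order $M/N$ for LSM. For their LASSO variant (LLSM) they state an error of order $\sqrt{s_0\log M/N}$, where $s_0$ is the number of non-zero coefficients. Neither bound is informative if $N<M$ and the portfolio is dense, that is, exposed a little to every basis function. In this regime $U$ itself cannot be recovered, because $N$ paths provide only $N$ linear measurements of $M$ coefficients.

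VaR, however, depends only on the \emph{law} of $U$. This paper shows that, for polynomials of Gaussian factors, the law can be estimated long before the function can. The critical number of paths is $\sqrt M$.

A square-root threshold is known for simpler quantities. The variance explained by a linear model can be estimated at the rate $N^{-1/2}+\sqrt M/N$ \cite{Di,VG,KV}, and this extends to the expected maximum of linear functions of Gaussian covariates \cite{KBV}. There the law is Gaussian and two moments determine it. The closest result beyond Gaussian laws is due to Lee et al.\ \cite{Lee}. They estimate the expected maximum of finitely many \emph{bounded} linear functions of sub-Gaussian features, using $\sqrt M$ samples times a factor exponential in $1/\varepsilon$. Their moment method does not carry over to the present problem: the law of the cube of a Gaussian variable is not even determined by its moments. General results on smooth functionals \cite{KZ} require $M=o(N)$.

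\subsection{Summary of Contributions}

We assume Gaussian factors with known law, bounded fourth moments, and conditional means that are polynomials of a fixed degree $k$.
\begin{enumerate}
\item \textbf{The exact rate for VaR.} For European portfolios whose delta is non-degenerate, the minimax error is of order $\min\{1,N^{-1/2}+\sqrt M/N\}$, with no logarithmic factor (Theorem \ref{thm:rate}). Uniform consistency is thus possible if and only if $M=o(N^2)$, and the Monte Carlo rate is attainable if and only if $M=O(N)$.
\item \textbf{A polynomial-time procedure.} From $\mathrm{poly}(1/\varepsilon)\sqrt M\log M$ paths we build a surrogate in $\mathrm{poly}(1/\varepsilon)$ factors with nearly the same law (Theorem \ref{thm:sur}). It gives VaR to accuracy $\varepsilon$ without any non-degeneracy or density condition (Theorem \ref{thm:var}).
\item \textbf{Early exercise.} The surrogate also preserves the flow of information. It therefore covers Bermudan contracts with exercise values that are known Lipschitz functions of polynomials. The number of paths is polynomial in the number of dates, and no continuation value of the original contract is fitted (Theorem \ref{thm:var}).
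\end{enumerate}
Several tools come from earlier work. Splitting a known Gaussian polynomial into products and a nearly Gaussian remainder is due to Kane \cite{Ka} and De and Servedio \cite{DS}. Low-dimensional polynomials with nearly the same law were constructed in \cite{GKR}, given full access to the original. We also use the Malliavin--Stein method \cite{NP}, a noisy power iteration in the spirit of \cite{HP}, and $U$-statistics of polynomial approximants as in \cite{Lee}. The new ingredients are a decomposition that can be carried out when the coefficients cannot be estimated, and a polynomial approximant that remains valid under heavy tails.

\subsection{Organization of the Paper}
Section \ref{sec:meth} describes the procedure and states the results. Section \ref{sec:ex} illustrates the conditions and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Methodology}\label{sec:meth}

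The procedure lowers the degree one step at a time. The terms of highest degree are split into products of simpler polynomials and a remainder. The factors of these products need not be estimated. It is enough that they are \emph{known linear functions} of the unknown coefficients, since the same procedure then applies to them. The remainder affects the law only through a small covariance matrix. Every step uses paths that have not been used before.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Surrogate for a vector $F$ of polynomials of degree at most $j$.
\begin{enumerate}\itemsep0pt
\item If $j=0$, return the sample means.
\item Search for a polynomial $u$ of degree at most $j/2$ such that the current remainder $R$ is correlated with a multiple of $u$. Remove such multiples by a ridge projection. Repeat until none is found.
\item Write $F-R=Q(F')$, where $Q$ is a known quadratic map and $F'$ has degree at most $j-1$.
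\item Estimate, period by period, the covariance lost by removing $R$. Let $\hat G$ be an independent Gaussian vector with this covariance.
\item Compute a surrogate $\tilde F'$ for $F'$. Return $Q(\tilde F')+\hat G$, with the arguments of $Q$ truncated.
\end{enumerate}
\hrule

\subsection{Preliminaries and Notation}

The economy is driven by independent $N(0,I_p)$ vectors $\xi=(\xi_0,\dots,\xi_L)$. The block $\xi_0$ generates the scenario at $t_1$ under the physical measure. The block $\xi_l$, $l\geq1$, carries it to the $l$th exercise date under $\mathbb Q$. Put $\cF_l=\sigma(\xi_0,\dots,\xi_l)$ and $d=p(L+1)$. Fix $k\ge1$. Let $\cP_k$ be the space of polynomials in $\xi$ of degree at most $k$, with inner product $\langle g,g'\rangle=\E gg'$. Its dimension is $M=\binom{d+k}{k}$, and $\Phi=(\Phi_1,\dots,\Phi_M)$ is its orthonormal Hermite basis.

We consider two kinds of portfolio.
\begin{itemize}
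\item \emph{European.} Here $L=0$ and $U=f=\E(Y\mid\xi_0)$, where $Y$ is the discounted cash flow. It may depend in any way on further randomness.
\item \emph{Bermudan.} There are $J$ contracts and $L\geq1$ dates. Exercising contract $c$ at date $l$ pays $Z_{cl}=h_{cl}(f_{cl})$. Here $h_{cl}$ is known and $1$-Lipschitz, and $f_{cl}=\E(Y_{cl}\mid\cF_l)$ is the value of an underlying cash flow. For known weights with $\sum_c|w_c|\le1$,
\begin{equation}\label{eq:berm}
U=\sum_{c=1}^Jw_c\esssup_{1\le\tau\le L}\E(Z_{c\tau}\mid\cF_0),
\end{equation}
where $\tau$ ranges over stopping times.
\end{itemize}
A \emph{path} is an independent copy of $\xi$ together with its cash flows. The paths are the only source of information about the cash flows. Fix $\alpha\in(0,1/2)$ and let $q_\alpha(U)=\inf\{x:\Pr(U\le x)\ge\alpha\}$. Then $\VaR=U_0-q_\alpha(U)$, where $U_0$ is the known current value. We impose two conditions.
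\begin{enumerate}
\item[(A1)] Every cash flow satisfies $\E Y^4\le1$.
\item[(A2)] The conditional mean $f$, or each $f_{cl}$, belongs to $\cP_k$.
\end{enumerate}

We use hypercontractivity throughout: a polynomial $g$ of degree $m$ in Gaussian variables satisfies $\|g\|_s\le(s-1)^{m/2}\|g\|_2$ for $s\ge2$, and all its $L^s$ norms, $1\le s<\infty$, are equivalent with constants depending only on $m$ and $s$ \cite{Ja}.

Call $F=(F_1,\dots,F_n)\in\cP_k^n$ \emph{observable} if $\|F_b\|_2\le1$ for each $b$, and each path provides a random element $\hat F_b\in\cP_k$ with
\begin{equation}\label{eq:obs}
\E\hat F_b=F_b,\qquad \Var\langle\hat F_b,g\rangle\le3^k\|g\|_2^2\quad\text{for all }g\in\cP_k .
\end{equation}
Under (A1) and (A2) the conditional means are observable. For $f_{cl}$, take the element defined by $\langle\hat F,g\rangle=Y_{cl}\E(g\mid\cF_l)$, evaluated on the path. Its second moment is at most $\|Y_{cl}\|_4^2\|g\|_4^2\le3^k\|g\|_2^2$. For $f$, this is the coefficient estimate $Y\Phi(\xi_0)$.

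\subsection{Convergence Results for Valuation}

Closeness of laws is not enough for optimal stopping, so we compare models on scenario trees. Take a finite rooted tree whose leaves all have depth $L$, and attach an independent standard Gaussian block to every node. Each leaf $v$ reads a copy $\xi^v$ of $\xi$ along its branch. Write $F^{\rm tree}$ for the array $(F_b(\xi^v))_{b,v}$. For a $C^2$ function $\psi$ of this array, put
\[
[\psi]_1=\sum_e\|\partial_e\psi\|_\infty,\qquad[\psi]_2=\sum_{e,e'}\|\partial_e\partial_{e'}\psi\|_\infty,\qquad[\psi]=[\psi]_1+[\psi]_2 .
\]
The trees serve only to measure the error. No branching paths are observed. Running times count real arithmetic operations, with singular value decompositions and Gaussian draws as primitives.

\begin{theorem}\label{thm:sur}
There is a constant $c$, depending only on $k$, with the following property. Let $F\in\cP_k^n$ be observable, let $0<\delta\le1/2$, and put $\Lambda_0=(n(L+1)/\delta)^c$. Algorithm 1 uses at most $\Lambda_0\sqrt M\log M$ paths and runs in time polynomial in $\Lambda_0$ and $M$. It returns a square-integrable $\R^n$-valued function $\tilde F$ of $L+1$ standard Gaussian blocks of dimension at most $\Lambda_0$, which can be evaluated in time polynomial in $\Lambda_0$. With probability at least $1-\delta$,
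\[
|\E\psi(F^{\rm tree})-\E\psi(\tilde F^{\rm tree})|\le\delta[\psi]
\]
simultaneously for all trees and all $\psi$ with $[\psi]<\infty$.
\end{theorem}
\begin{proof} See Appendix A.1. \end{proof}

\subsection{Convergence Results for VaR}

In the Bermudan case, apply Theorem \ref{thm:sur} to $F=(f_{cl})$. The \emph{surrogate portfolio} is defined by \eqref{eq:berm} in the filtration $(\tilde\cF_l)$ of the new blocks, with $\E(\tilde F_{cl}\mid\tilde\cF_l)$ in place of $f_{cl}$.

\begin{theorem}\label{thm:var}
Assume (A1) and (A2). There is a constant $c$, depending only on $k$ and $\alpha$, such that the following hold for $0<\varepsilon\le1/2$, each with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] For a European portfolio, $\varepsilon^{-c}\sqrt M\log M$ paths suffice to estimate VaR within $\varepsilon$, in time polynomial in $M$ and $1/\varepsilon$.
\item[(ii)] For a Bermudan portfolio, $(JL/\varepsilon)^c\sqrt M\log M$ paths suffice to construct a surrogate portfolio whose VaR is within $\varepsilon$ of the true VaR. The surrogate has at most $(JL/\varepsilon)^c$ factors per period and is constructed in time polynomial in $M$, $J$, $L$ and $1/\varepsilon$.
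\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A.2. \end{proof}

\begin{remark}
The surrogate in (ii) is fully specified. Computing its VaR needs no further paths and does not involve $p$. We make no efficiency claim for this last computation: the random tree method \cite{BG}, for example, takes time exponential in $L$.
\end{remark}

A sharp rate calls for some regularity of the loss distribution, as in \cite{GJ,CSW}. For European portfolios we use a condition on the delta.
\begin{enumerate}
\item[(A3)] $\E|\nabla f(\xi_0)|^{-\eta}\le K^\eta$.
\end{enumerate}
Let $\mathcal C$ be the class of laws of $(\xi_0,Y)$ that satisfy (A1)--(A3).

\begin{theorem}\label{thm:rate}
For every $k$ there is an order $\eta=\eta(k)$ such that, for every $K\ge8$ and all $p,N\ge1$,
\[
c\min\Big\{1,\frac1{\sqrt N}+\frac{\sqrt M}N\Big\}\le\inf_{\widehat{\VaR}}\sup_{\mathcal C}\E\big|\widehat{\VaR}-\VaR\big|\le C\min\Big\{1,\frac1{\sqrt N}+\frac{\sqrt M}N\Big\}.
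\]
The infimum is over all estimators based on $N$ paths. The constants $c,C>0$ depend only on $k$, $\alpha$ and $K$.
\end{theorem}
\begin{proof} See Appendix A.3. \end{proof}

The term $M/N$ of LSM can therefore be replaced by $\sqrt M/N$, and by nothing smaller. The lower bound also shows that the factor $\sqrt M$ in Theorem \ref{thm:var}(i) is necessary for small $\varepsilon$. The upper bound is attained by a $U$-statistic whose degree grows with $N/\sqrt M$. We do not claim that it can be computed in polynomial time.

\begin{remark}
If (A2) fails for a European portfolio, $Y\Phi(\xi_0)$ is still unbiased for the coefficients of the projection $f^{[M]}$ of $U$ on $\cP_k$. The upper bounds then hold for the VaR of $f^{[M]}$, with (A3) imposed on $f^{[M]}$ where it is needed. By Chebyshev's inequality and Lemma \ref{lem:quant}, that VaR differs from the true one by at most $C\|U-f^{[M]}\|_2^{1/3}$.
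\end{remark}

\begin{remark}
The lower bound concerns independent paths whose noise law is unknown. It does not apply if the model can be restarted from chosen scenarios, as in nested simulation.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Dense European Portfolios}
Condition (A3) holds for every $\eta$ if the portfolio has a linear position of size at least $1/K$ in one factor that enters nowhere else. It also holds for a diversified delta-gamma portfolio $f(x)=a_0+a_1\cdot x+x^\top\Gamma x$. Suppose that $\Gamma\ne0$ is symmetric with eigenvalues $\lambda_i^2\le\|\Gamma\|_{\HS}^2/(\eta+1)$. Concavity of the logarithm gives
\[
\E e^{-s|\nabla f|^2}\le\prod_i(1+8s\lambda_i^2)^{-1/2}\le\big(1+8s\|\Gamma\|_{\HS}^2/(\eta+1)\big)^{-(\eta+1)/2}.
\]
Integrating against $s^{\eta/2-1}ds$ yields (A3) with $K=C_\eta/\|\Gamma\|_{\HS}$. Theorem \ref{thm:rate} then gives a consistent VaR estimate when $N\gg p$, although $\Gamma$ has order $p^2$ entries. For the cubic bases used in \cite{CSW}, the threshold is $p^{3/2}$ instead of $p^3$.

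\subsection{Bermudan Swaptions}
A Bermudan swaption has the form \eqref{eq:berm} with $h_{cl}(x)=x^+$ and $Y_{cl}$ the discounted remaining cash flow of the swap. Condition (A2) asks for a polynomial model of the swap values only. The continuation values are in general not polynomials, and Theorem \ref{thm:var}(ii) does not approximate them.

\section{Conclusion}\label{sec:con}
For polynomial portfolios of Gaussian factors, the number of paths needed for VaR is governed by the square root of the number of basis functions, with no need for sparsity. The results are theoretical. The exponents $c$ and $\eta$ produced by the proofs grow quickly with $k$, and we have not optimized them or tested the procedure numerically. Three questions remain open: whether a polynomial-time estimator attains the rate of Theorem \ref{thm:rate}, what the exact rate is without (A3), and how far the Gaussian assumption can be relaxed.

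\section*{Appendix A: Proofs of the convergence results}

We write $\cH_j$ for the $j$th Wiener chaos and $\Pi_j$ for the projection on it. Each element of $\cH_j$ is $I_j(\rho)$ for a symmetric tensor $\rho$, with $\|I_j(\rho)\|_2^2=j!|\rho|^2$; see \cite{NP}. Fix a smooth odd function $\chi$ with $\chi(x)=x$ on $[-1,1]$, $0\le\chi'\le1$, $|\chi|\le2$ and $\chi'$ compactly supported. Put $\chi_t(x)=t\chi(x/t)$. Other notation is local to each subsection.

\subsection*{A.1 Proof of Theorem \ref{thm:sur}}

Constants $C$ depend only on $k$. The first lemma finds a leading left singular vector of a matrix that cannot itself be estimated.

\begin{lemma}\label{lem:power}
Let $T$ be a $d_1\times d_2$ matrix with $\|T\|_{\HS}\le1$, $d_1\le D$ and $d_1d_2\le D^2$. Suppose we have i.i.d.\ unbiased observations of $T$ whose entries have joint covariance matrix at most $I$. Let $\tau,\delta\in(0,1)$. A polynomial-time procedure uses $C\tau^{-8}\delta^{-1}D\log(2D)$ observations and, with probability at least $1-\delta$, either returns a unit vector $u$ with $|T^\top u|\ge\tau/4$ or correctly reports that $\|T\|_{\op}<\tau$.
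\end{lemma}
\begin{proof}
Let $\Sigma=TT^\top$, $r=1+\lceil\log_2d_1\rceil$, $\beta=C\tau^{-8}\delta^{-1}$ and $\nu=\lceil\beta D\rceil$. For $l=1,\dots,r+1$, let $\hat\Sigma_l=\hat T_l\hat T_l'^\top$, where all the $\hat T_l,\hat T_l'$ are independent means of $\nu$ observations. Then $\E\hat\Sigma_l=\Sigma$. The error is a sum of two linear terms and one bilinear term, which are uncorrelated. Hence, for fixed $x$ and $y$,
\begin{equation}\label{eq:bil}
\E\{y^\top(\hat\Sigma_l-\Sigma)x\}^2\le\kappa|x|^2|y|^2,\qquad\kappa=\frac2\nu+\frac{d_2}{\nu^2},\qquad\kappa d_1\le\frac3\beta .
\end{equation}
Put $P_l=\hat\Sigma_l\cdots\hat\Sigma_1$ and $P_0=I$. Let $u$ be a leading left singular vector of $P_r$. Return $u$ if $u^\top\hat\Sigma_{r+1}u\ge\tau^2/8$, and report $\|T\|_{\op}<\tau$ otherwise. By \eqref{eq:bil}, the test statistic is within $\tau^2/16$ of $|T^\top u|^2$ with probability at least $1-\delta/2$. It remains to show that if $\lambda=\|\Sigma\|_{\op}\ge\tau^2$, then $|T^\top u|^2\ge\lambda/4$ with probability at least $1-\delta/2$.

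Let $Q_l=\E P_lP_l^\top$. By \eqref{eq:bil}, $Q_l\preceq\Sigma Q_{l-1}\Sigma+\kappa\tr(Q_{l-1})I$. Put $x_l=\lambda^{-2l}\tr Q_l$ and $s_l=\lambda^{-2l}\tr\Sigma^{2l}$. Then $x_0=s_0=d_1$, and $s_l\le1/\lambda$ for $l\ge1$ because $\tr\Sigma\le1$. Iterating the inequality for $Q_l$ and taking traces gives, for $1\le l\le r$,
\[
x_l-s_l\le\frac\kappa{\lambda^2}\sum_{i<l}x_is_{l-1-i}\le\gamma x_{l-1}+\frac{\gamma}{\lambda d_1}X,\qquad\gamma=\frac{\kappa d_1}{\lambda^2},\quad X=\sum_{i=0}^rx_i .
\]
Our choice of $\beta$ ensures $\gamma\le\lambda/6$. Summing over $l$ and using $r\le2d_1$ gives $X\le3d_1/\lambda+X/2$. Thus $x_l-s_l\le\gamma x_{l-1}+6\gamma/\lambda^2$. In particular $x_l\le x_{l-1}/2+2/\lambda$, so $x_{r-1}\le5/\lambda$. Therefore
\[
\lambda^{-2r}\E\|P_r-\Sigma^r\|_{\HS}^2=x_r-s_r\le11\gamma/\lambda^2\le33/(\beta\tau^8).
\]
With probability at least $1-\delta/2$ we have $\|P_r-\Sigma^r\|_{\op}\le\lambda^r/4$. Then $|\Sigma^ru|\ge\lambda^r/2$. Since $|\Sigma^ru|^2\le\lambda^{2r-1}u^\top\Sigma u$, the claim follows.
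\end{proof}

The second lemma replaces a remainder by a Gaussian vector. The remainder may be correlated with the rest, and the bound does not depend on the number of coordinates.

\begin{lemma}\label{lem:replace}
Let $1\le j\le k$. Let $W=(W_e)$ and $R=(R_e)$ be finite vectors of polynomials of degree at most $j$ in a standard Gaussian vector, with $\|W_e+sR_e\|_2\le1$ for $0\le s\le1$. Suppose $R_e=I_j(\rho_e)$, and that for $1\le a<j$ the tensor $\rho_e$, viewed as a matrix with $a$ row indices, has operator norm at most $\tau$. Suppose that $\Cov(W+R)-\Cov(W)\succeq0$, and let $G$ be an independent centered Gaussian vector with this covariance. Then, if $[\psi]<\infty$,
\[
|\E\psi(W+R)-\E\psi(W+G)|\le C\tau[\psi]_2 .
\]
\end{lemma}
\begin{proof}
For $1\le l\le j$, the product formula \cite{NP} gives
\[
\nabla I_j(\rho_e)\cdot\nabla I_l(\sigma)=\sum_{a=1}^lc_{jla}I_{j+l-2a}(\rho_e\otimes_a\sigma),
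\]
where $\otimes_a$ contracts $a$ indices. The term $a=j$, if present, is constant. Every other term is centered and has $|\rho_e\otimes_a\sigma|\le\tau|\sigma|$. Also $\E[R_eg]=j^{-1}\E[\nabla R_e\cdot\nabla g]$ for smooth $g$ with polynomially bounded gradient. Hence every polynomial $V$ of degree at most $j$ satisfies
\begin{equation}\label{eq:gamma}
\big\|j^{-1}\nabla R_e\cdot\nabla V-\E[R_eV]\big\|_2\le C\tau\|V\|_2 .
\end{equation}
Put $V_s=W+sR$ and $\Sigma_s=\Cov(V_1)-\Cov(V_s)$. The matrix $\Sigma_s$ is concave in $s$ and positive semidefinite at $s=0$ and $s=1$, hence on $[0,1]$. Let $G_s\sim N(0,\Sigma_s+\epsilon I)$ be independent of $(W,R)$. The $(e,e')$ entry of $d\Sigma_s/ds$ is $-\E[R_eV_{s,e'}]-\E[R_{e'}V_{s,e}]$. Differentiating and integrating by parts,
\[
\frac d{ds}\E\psi(V_s+G_s)=\sum_{e,e'}\E\Big[\big(j^{-1}\nabla R_e\cdot\nabla V_{s,e'}-\E[R_eV_{s,e'}]\big)\,\partial_e\partial_{e'}\psi(V_s+G_s)\Big].
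\]
Apply \eqref{eq:gamma}, integrate over $s$, and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sur}]
We use induction on $j\le k$, for vectors $F$ whose entries and observations lie in $\cP_j$. The word poly denotes a quantity bounded by a power of $n(L+1)/\delta$, with exponent depending only on $k$. Put $D=d^{k/2}\le\sqrt{k!M}$. Each estimate uses new paths and is analyzed conditionally on the earlier ones. For $j=0$, sample means suffice. Let $j\ge1$.

\emph{Step 1: the remainder.} For $\ba=(a_0,\dots,a_L)$, let $\cH_\ba$ be spanned by the Hermite basis elements of degree $a_l$ in block $l$ for each $l$, and put $|\ba|=\sum a_l$. For a unit vector $u\in\cH_\ba$ with $1\le|\ba|\le j/2$, define
\[
S_u:\cH_{j-|\ba|}\to\cH_j,\qquad S_uw=\Pi_j(uw).
\]
Then $\|S_u\|_{\op}\le2^{j/2}$. Since $S_u$ maps $\cH_{\ba'}$ into $\cH_{\ba+\ba'}$, the operator $S_uS_u^*$ preserves each of these subspaces of $\cH_j$.

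For $R=I_j(\rho)$, let $T_\ba(R)$ be the matrix $(\langle R,uw\rangle)$, where $u$ and $w$ run over the Hermite bases of $\cH_\ba$ and $\cH_{j-|\ba|}$. Thus $T_\ba(R)^\top u=S_u^*R$. Stacking these matrices over $|\ba|=a$ gives $j!/\sqrt{a!(j-a)!}$ times the tensor $\rho$, viewed as a matrix with $a$ row indices and restricted to symmetric tensors. In particular $\|T_\ba(R)\|_{\HS}\le2^{j/2}\|R\|_2$.

Put $g_b=\Pi_jF_b$. We maintain an operator $A=\sum_{i=1}^mS_{u_i}S_{u_i}^*$ on $\cH_j$, starting from $A=0$, and the remainders
\[
R_b=(I+A)^{-1}g_b .
\]
Each $T_\ba(R_b)$ is a known linear function of $F_b$. By \eqref{eq:obs}, Lemma \ref{lem:power} applies to $6^{-k/2}T_\ba(R_b)$. In each round, run it with threshold $\tau$ for all $b$ and all $1\le|\ba|\le j/2$. If some call returns a vector $u$, add $S_uS_u^*$ to $A$ for one such $u$ and start a new round. Otherwise stop.

The potential $\sum_b\langle g_b,(I+A)^{-1}g_b\rangle$ lies in $[0,n]$. By the Woodbury identity, adding $S_uS_u^*$ lowers it by
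\[
\sum_b\big\langle S_u^*R_b,\{I+S_u^*(I+A)^{-1}S_u\}^{-1}S_u^*R_b\big\rangle\ge\frac{\sum_b\|S_u^*R_b\|_2^2}{1+2^k}.
\]
So if no call fails, there are at most $Cn/\tau^2$ rounds. We abort if this number is exceeded. On stopping, $\|T_\ba(R_b)\|_{\op}\le C\tau$ for all $b$ and $\ba$. By stacking and transposition, the tensor of each $R_b$ satisfies the norm condition of Lemma \ref{lem:replace} with bound $C(L+1)^k\tau$. We take $\tau=1/\mathrm{poly}$ and make the total failure probability at most $\delta/4$. This uses $\mathrm{poly}\cdot D\log(2D)$ paths, and $m\le\mathrm{poly}$.

\emph{Step 2: Gaussian replacement.} Put $W=F-R$ and $B=A(I+A)^{-1}$. Then $0\preceq B\preceq I$ and $\Pi_jW_b=Bg_b$. It follows that $\|W_b+sR_b\|_2\le1$ for $0\le s\le1$.

Let $\Pi^{(l)}$ project $\cH_j$ on the sum of those $\cH_\ba$ whose last non-zero index is $a_l$. It commutes with $B$. Therefore the $n\times n$ matrices
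\[
\Sigma^{(l)}_{bb'}=\langle g_b,\Pi^{(l)}(I-B^2)g_{b'}\rangle
\]
are positive semidefinite. Define $G=\sum_{l=0}^L(\Sigma^{(l)})^{1/2}\gamma_l$, where the $\gamma_l\sim N(0,I_n)$ are new blocks.

Suppose two leaves $v,v'$ of a tree share exactly the blocks $0,\dots,\ell$. For $g,g'\in\cH_j$ we have $\E[g(\xi^v)g'(\xi^{v'})]=\sum_{l\le\ell}\langle g,\Pi^{(l)}g'\rangle$. The lower chaos components of $F$ and $W$ agree. Hence
\[
\Cov(F^{\rm tree})-\Cov(W^{\rm tree})=\Cov(G^{\rm tree}).
\]
Viewing $R_b(\xi^v)$ as a polynomial in all the blocks of the tree does not change the operator norms of its tensor. By Lemma \ref{lem:replace}, replacing $F$ by $W+G$ changes $\E\psi$ by at most $C(L+1)^k\tau[\psi]\le\delta[\psi]/4$, on every tree.

Estimate $\Sigma^{(l)}_{bb'}$ by inserting two independent means of $\nu$ observations in its defining formula. As in \eqref{eq:bil}, the mean squared error is at most $C(1/\nu+D^2/\nu^2)$. Symmetrize and project on the positive semidefinite cone to get $\hat\Sigma^{(l)}$, and define $\hat G$ accordingly. Recall that $\|\Sigma^{1/2}-\hat\Sigma^{1/2}\|_{\op}\le\|\Sigma-\hat\Sigma\|_{\op}^{1/2}$. With $\nu=\mathrm{poly}\cdot D$, we get $\max_b\|G_b-\hat G_b\|_2\le\delta/4$ with probability at least $1-\delta/4$. Replacing $G$ by $\hat G$ then costs at most $\delta[\psi]/4$.

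\emph{Step 3: lowering the degree.} Put $w_{ib}=S_{u_i}^*R_b$. Since $\Pi_jW_b=AR_b=\sum_i\Pi_j(u_iw_{ib})$, we have
\[
W_b=\sum_{i=1}^mu_iw_{ib}+z_b,\qquad u_i,\ w_{ib},\ z_b\in\cP_{j-1}.
\]
(For $j=1$ we have $m=0$.) The $u_i$ are known. The maps $F_b\mapsto w_{ib}$ and $F_b\mapsto z_b$ are known linear maps from $\cP_j$ to $\cP_{j-1}$. By hypercontractivity their norms are at most $\Lambda=C(m+1)$. Hence $F'=(u_i,w_{ib},z_b)/\Lambda$ is observable, has degree at most $j-1$, and has poly many entries. Moreover $W=Q(F')$ for a known quadratic map $Q$ with coefficients of size poly.

Let $Q^t$ be $Q$ with $\chi_t$ applied to each argument. Since $|\chi_t(x)-x|\le x^2/t$, we have $\E|Q_b(F')-Q_b^t(F')|\le\mathrm{poly}/t$. Choose $t=\mathrm{poly}$ so that this is at most $\delta/4$. The first two derivatives of $Q^t$ are then bounded by poly. Define
\[
\psi'(x)=\E\psi\big((Q^t(x_v))_v+\hat G^{\rm tree}\big).
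\]
Because $Q^t$ acts on each leaf separately, the chain rule gives $[\psi']\le\mathrm{poly}\cdot[\psi]$, whatever the size of the tree. Apply the induction hypothesis to $F'$ with accuracy $\delta/\mathrm{poly}$, and set
\[
\tilde F=Q^t(\tilde F')+\hat G .
\]
The four errors sum to at most $\delta[\psi]$. The recursion has depth at most $k$, so all parameters remain poly. All computations are linear algebra in dimension polynomial in $M$ and poly.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm:var}}

\begin{lemma}\label{lem:quant}
Let $U=g(\xi_0)$ with $g$ in the Gaussian Sobolev space $W^{1,s}$, $s\ge2$. For $0<\alpha_1<\alpha_2<1$,
\[
\min(\alpha_1,1-\alpha_2)\{q_{\alpha_2}(U)-q_{\alpha_1}(U)\}\le\sqrt{\pi/2}\,\|\nabla g\|_s(\alpha_2-\alpha_1)^{1-1/s}.
\]
\end{lemma}
\begin{proof}
Let $\bar g$ be $g$ truncated at the two quantiles. The left side is at most $\E|\bar g-\E\bar g|$. By Pisier's inequality \cite{Pi}, this is at most $\sqrt{\pi/2}\,\E|\nabla\bar g|$. Now $\nabla\bar g$ vanishes almost surely outside $\{q_{\alpha_1}<g<q_{\alpha_2}\}$, an event of probability at most $\alpha_2-\alpha_1$. Apply H\"older's inequality.
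\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
If the L\'evy distance between the laws of $U$ and $\tilde U$ is at most $\theta\le\alpha/2$, then $q_{\alpha-\theta}(U)-\theta\le q_\alpha(\tilde U)\le q_{\alpha+\theta}(U)+\theta$. By Lemma \ref{lem:quant},
\begin{equation}\label{eq:levy}
|q_\alpha(\tilde U)-q_\alpha(U)|\le\theta+C\|\nabla U\|_2\sqrt\theta .
\end{equation}
Let $\phi_x$ decrease smoothly from $1$ to $0$ on $[x,x+\theta]$, with $|\phi_x'|\le C/\theta$ and $|\phi_x''|\le C/\theta^2$.

(i) Apply Theorem \ref{thm:sur} to $F=f$ with $\delta$ a small multiple of $\theta^3$, and take $\psi=\phi_x$. The laws of $f$ and $\tilde F$ are within L\'evy distance $\theta$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical law of $\lceil\theta^{-3}\rceil$ draws of $\tilde F$ adds at most $\theta$, except with probability $2e^{-2/\theta}$. Since $\|\nabla f\|_2\le\sqrt k$, \eqref{eq:levy} gives the result with $\theta$ a small multiple of $\varepsilon^2$.

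(ii) Replace $\max(x,y)$ by $\mu(x,y)=\theta\log(e^{x/\theta}+e^{y/\theta})$, and $h_{cl}$ by its convolution $h^\theta_{cl}$ with $N(0,\theta^2)$. Each replacement changes the function by at most $\theta$. The new functions have first partial derivatives bounded by $1$ and second partial derivatives bounded by $1/\theta$. The smoothed dynamic program therefore has a value $U^\theta$ with $|U^\theta-U|\le L\theta$. The same holds for the surrogate value $\tilde U$.

Take the tree in which each non-leaf node has $\nu$ children. For an array $x=(x_{cl,v})$ and a node $o$ of depth $l\geq1$, let $\bar x_c(o)$ be the average of $x_{cl,v}$ over the leaves below $o$. Define $\Theta_c(o)=h^\theta_{cL}(\bar x_c(o))$ at depth $L$, and
\[
\Theta_c(o)=\mu\Big(h^\theta_{cl}(\bar x_c(o)),\ \nu^{-1}\sum_{o'\text{ child of }o}\Theta_c(o')\Big),\qquad1\le l<L .
\]
Let $\Theta$ be the average of $\sum_cw_c\Theta_c$ over the children of the root. Averaging does not increase $[\cdot]_1$ or $[\cdot]_2$. Also,
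\[
[\mu(g,g')]_1\le[g]_1+[g']_1,\qquad[\mu(g,g')]_2\le[g]_2+[g']_2+\theta^{-1}([g]_1+[g']_1)^2 .
\]
Hence $[\Theta]_1\le L$ and $[\Theta]_2\le2L^3/\theta$. So $[\phi_x\circ\Theta]\le CL^3/\theta^2$ for every $\nu$.

Given the branch leading to a node, the subtrees of its children are i.i.d. By backward induction and the Lipschitz bounds, each average above converges in $L^2$ to the corresponding conditional expectation as $\nu\to\infty$. Thus $\Theta(F^{\rm tree})$ and $\Theta(\tilde F^{\rm tree})$ converge in law to $U^\theta$ and $\tilde U^\theta$. Apply Theorem \ref{thm:sur} with $\delta$ a small multiple of $\theta^3/L^3$, and let $\nu\to\infty$. The laws of $U$ and $\tilde U$ are then within L\'evy distance $(2L+1)\theta$.

Finally, $\|\nabla Z_{cl}\|_2\le\sqrt k$. Conditional expectation given $\cF_l$ does not increase $\|\nabla\cdot\|_2$, and $|\nabla\max(g,g')|\le|\nabla g|+|\nabla g'|$. The dynamic program therefore gives $\|\nabla U\|_2\le L\sqrt k$. By \eqref{eq:levy}, it suffices to take $\theta$ a small multiple of $\varepsilon^2/L^3$.
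\end{proof}

\subsection*{A.3 Proof of Theorem \ref{thm:rate}}

Write $X=\xi_0$ and $f=a\cdot\Phi(X)$. Constants never depend on $p$, $N$, $t$ or $x$. We need three lemmas.

\begin{lemma}\label{lem:ibp}
Assume (A1)--(A3) with $\eta\ge8l$. For $w\in\cP_{2k}$ and smooth $\varphi$ bounded with all its derivatives,
\[
|\E[\varphi^{(l)}(f)w]|\le C\|\varphi\|_\infty\|w\|_2 .
\]
\end{lemma}
\begin{proof}
Put $\Gamma=|\nabla f|^2$ and $\mathcal Lf=X\cdot\nabla f-\Delta f$. For $m\le2l-2$, Gaussian integration by parts gives
\[
\E[\varphi'(f)w\Gamma^{-m}]=\E[\varphi(f)w^+\Gamma^{-m-2}],\qquad w^+=\Gamma w\mathcal Lf-\Gamma\nabla w\cdot\nabla f+(m+1)w\nabla\Gamma\cdot\nabla f .
\]
To justify it, use the vector field $w(\Gamma+\epsilon)^{-m-1}\nabla f$ and let $\epsilon\to0$ by dominated convergence. The polynomial $w^+$ has bounded degree, and $\|w^+\|_2\le C\|w\|_2$ by hypercontractivity. Iterate $l$ times, then apply Cauchy--Schwarz and (A3).
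\end{proof}

\begin{lemma}\label{lem:jack}
Fix $r\geq1$ and $A$. Suppose $\|\varphi\|_\infty\le2t$ and $\|\varphi^{(r)}\|_\infty\le At^r$, where $t$ is a sufficiently large integer. For an integer $s\ge2$, put $m=16t^8s$. There is a polynomial $\pi$ of degree at most $m$, odd if $\varphi$ is odd, such that
\[
\|\pi(V)-\varphi(V)\|_s\le Ct^{-r}\quad\text{whenever}\quad\|V\|_{ms}\le t^2\sqrt{ms}.
\]
Here $C$ depends only on $r$ and $A$.
\end{lemma}
\begin{proof}
Put $\Lambda=m/t^2$. Jackson's theorem \cite{DL} gives $\pi$ with $|\pi-\varphi|\le C(\Lambda/m)^rt^r=Ct^{-r}$ on $[-\Lambda,\Lambda]$. If $\varphi$ is odd, take the odd part of $\pi$. Outside this interval, the extremal property of Chebyshev polynomials gives $|\pi(y)|\le3t(2|y|/\Lambda)^m$. Since $t^2\sqrt{ms}=\Lambda/4$, the error is at most $Ct^{-r}+5t2^{-m}$.
\end{proof}

Lemma \ref{lem:jack} needs moments that grow like those of a Gaussian variable, and $f$ need not have them. The next lemma gets around this by truncating $f$ in several stages, each of which is itself a polynomial in $a$.

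\begin{lemma}\label{lem:poly}
There is an integer $b\geq1$, depending only on $k$, with the following property. Fix $r\ge1$ and a smooth function $\cK$ that is bounded with all its derivatives. Put
\[
\phi(y)=\cK(t(x-y)),\qquad\Psi_0(a)=\E\phi(a\cdot\Phi(X)).
\]
For all integers $t\ge t_0$ and all $x\in\R$, there is a polynomial $\Psi$ on $\R^M$ of degree at most $t^b$ such that, for $|a|\le2$ and $j\ge1$,
\[
|\Psi(a)-\Psi_0(a)|\le Ct^{-r},\qquad\|\nabla^j\Psi(a)\|_{\HS}^2\le C(t^b\sqrt M)^j .
\]
The constants $t_0$ and $C$ depend only on $k$, $r$ and $\cK$.
\end{lemma}
\begin{proof}
Call a random vector $\omega\in\R^M$ a \emph{probe} if its entries are polynomials of degree at most $k$ in Gaussian variables and $\E\omega\omega^\top\preceq I$. For example, $\Phi(X)$ is a probe. We construct probes $\omega_1,\dots,\omega_Q$ and a polynomial $P$ of degree at most $D$, none depending on $a$, such that $V=(a\cdot\omega_i)_{i\le Q}$ satisfies
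\begin{equation}\label{eq:P}
\|P(V)-\phi(f)\|_2\le Ct^{-r},\qquad\sup_{u\in[-1,1]^Q}\|P(V+u)\|_2\le C .
\end{equation}
Both $Q$ and $D$ will be bounded by a power of $t$ whose exponent depends only on $k$. We call the deterministic vector $u$ a \emph{shift}. Put $s=64t^8$.

\emph{Step 1: truncating a multilinear form.} Fix $1\le j\le k$ and write $\Pi_jf=I_j(T)/\sqrt{j!}$. The tensor $T$ is linear in $a$ and $|T|\le|a|$. Let $y_1,\dots,y_j$ be i.i.d.\ $N(0,I_p)$ with $\sum_iy_i=\sqrt jX$. Let $T_i=T(y_1,\dots,y_i,\cdot)$, so that $T_0=T$ and $T_j$ is a scalar. Given $y_1,\dots,y_{i-1}$, the tensor $T_i$ is centered Gaussian with $\E|T_i|^2=|T_{i-1}|^2$. So its conditional $L^v$ norm is at most $\sqrt v|T_{i-1}|$ for $v\ge2$.

Define exponents backwards by $s_j=s$, $m_i=16t^8s_i$ and $s_{i-1}=2m_is_i$. Put $n=2s_0$. With independent standard Gaussian tensors $g_{il}$, set
\[
A_0=1,\qquad A_i=\Big(1+\frac1n\sum_{l=1}^n\langle T_i,g_{il}\rangle^2\Big)^{1/2}\quad(1\le i<j),\qquad A_j=T_j .
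\]
Each $\langle T_i,g_{il}\rangle$, and $T_j$ itself, equals $a\cdot\omega$ for a probe $\omega$.

For $1\le i<j$ we can write $A_i^2=1+|T_i|^2\zeta_i^2$, where the $n\zeta_i^2$ are $\chi^2_n$ variables independent of each other and of the $y$'s. The $L^v$ norms of $\zeta_i$ and $1/\zeta_i$ are bounded by an absolute constant for $v\le n/2$. A shift changes $A_i$ by at most $1$, and for $i<j$ it leaves $A_i\ge1$. Hence, under every shift,
\begin{equation}\label{eq:ratio}
\|A_i/A_{i-1}\|_v\le C\sqrt v,\qquad2\le v\le s_0,\quad1\le i\le j .
\end{equation}

Let $\pi_i$ be the odd polynomial of Lemma \ref{lem:jack} for $\varphi=\chi_t$, exponent $s_i$ and order $r+1$. Define
\[
B_0=1,\qquad B_i=\pi_i(B_{i-1}A_i/A_{i-1}).
\]
As $\pi_i$ is odd, $B_i$ equals $A_i$ times a polynomial in $A_1^2,\dots,A_i^2$. So $B_j$ is a polynomial in the probe values.

Suppose $\|B_{i-1}\|_{s_{i-1}}\le3t$. By H\"older's inequality and \eqref{eq:ratio}, the argument of $\pi_i$ has $L^{m_is_i}$ norm at most $Ct\sqrt{m_is_i}\le t^2\sqrt{m_is_i}$. Lemma \ref{lem:jack} gives
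\[
\|B_i-\chi_t(B_{i-1}A_i/A_{i-1})\|_{s_i}\le Ct^{-r-1},
\]
and so $\|B_i\|_{s_i}\le3t$. By induction, $\|B_j\|_s\le3t$ under every shift.

Now take the shift to be zero. Every fixed moment of $A_i$ is bounded, so $\chi_t(A_i)-A_i$ is $O(t^{-r-1})$ in every fixed $L^v$. Since $\chi_t$ is $1$-Lipschitz, the errors $e_i=\|B_i-A_i\|_{2^{j-i+1}}$ satisfy $e_0=0$ and $e_i\le Ce_{i-1}+Ct^{-r-1}$. Thus $\|B_j-T_j\|_2\le Ct^{-r-1}$.

\emph{Step 2: truncating $f$.} Conditioning on $X$ replaces each $y_i$ by $X/\sqrt j$ inside the multiple integral. Therefore $\Pi_jf=c_j\E(T_j\mid X)$ with $c_j=j^{j/2}/\sqrt{j!}$. For each $j$, take $s^k$ copies of the construction in Step 1, conditionally independent given $X$. Let $\bar T_j$ and $\bar B_j$ be the averages of the copies of $T_j$ and $B_j$. Put
\[
\tilde f=\Big(f-\sum_{j=1}^kc_j\bar T_j\Big)+\sum_{j=1}^kc_j\bar B_j .
\]
By Step 1, $\|\tilde f-f\|_2\le Ct^{-r-1}$ at zero shift. The bracket equals $\E f$ plus a Gaussian polynomial of degree at most $k$ and $L^2$ norm at most $Cs^{-k/2}$. By hypercontractivity its $L^s$ norm is at most $C$, and a shift adds at most $C$. Hence $\|\tilde f\|_s\le Ct$ under every shift.

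Let $\pi$ be the polynomial of Lemma \ref{lem:jack} for $\varphi=\phi$ and exponent $2$. There $m=32t^8$ and $2m=s$, so the lemma applies to $\tilde f$. Since $\phi$ is bounded and $Ct$-Lipschitz, $P(V)=\pi(\tilde f)$ satisfies \eqref{eq:P}. The degrees and the numbers of probes are the stated powers of $t$ and do not involve $r$.

\emph{Step 3: derivatives.} Put $\Psi(a)=\E P(V)$. The first bound of the lemma follows from \eqref{eq:P}. For the second,
\[
\nabla^j\Psi(a)=\sum_{i_1,\dots,i_j\le Q}\E\big[\partial_{i_1}\cdots\partial_{i_j}P(V)\,\omega_{i_1}\otimes\cdots\otimes\omega_{i_j}\big].
\]
Markov's inequality states that $\|g'\|_\infty\le D^2\|g\|_\infty$ on $[-1,1]$ for polynomials of degree at most $D$. Apply it repeatedly to $u\mapsto\E[ZP(V+u)]$ with $\|Z\|_2=1$. By \eqref{eq:P}, $\|\partial_{i_1}\cdots\partial_{i_j}P(V)\|_2\le CD^{2j}$.

Let primes denote an independent copy of all the probes. The variable $\omega_i\cdot\omega_i'$ is a Gaussian polynomial of degree at most $2k$ with second moment at most $M$. Hence $\|\omega_i\cdot\omega_i'\|_{2j}\le(2j)^k\sqrt M$. The squared norm of one term in the sum is therefore
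\[
\E\Big[\partial_{i_1}\cdots\partial_{i_j}P(V)\;\partial_{i_1}\cdots\partial_{i_j}P(V')\prod_{l=1}^j\omega_{i_l}\cdot\omega_{i_l}'\Big]\le CD^{4j}\{(2j)^k\sqrt M\}^j .
\]
Only $j\le D$ matters. So $\|\nabla^j\Psi(a)\|_{\HS}^2\le C\{Q^2D^4(2D)^k\sqrt M\}^j$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, upper bound]
Take $b$ from Lemma \ref{lem:poly}, and put $r=12b$ and $\eta=8(r+1)$. Let $\rho=\sqrt M/N$ and $\varepsilon=N^{-1/2}+\rho$. By Chebyshev's inequality, $q=q_\alpha(f)$ lies in $[-B,B]$ with $B=\alpha^{-1/2}$. So we may assume that $\rho$ is smaller than a suitable constant. Put $t=\lfloor\rho^{-1/(3b)}\rfloor$.

\emph{The distribution function.} Let $H$ be the distribution function of $f$. By Lemma \ref{lem:ibp}, the characteristic function of $f$ is $O(|z|^{-r-1})$. So $H$ has $r$ bounded derivatives.

For $0<\gamma\le1/4$, Lemma \ref{lem:quant} with $s=4$ gives $q_{\alpha+\gamma}-q\le C\gamma^{3/4}$. Taylor's formula then gives $\gamma\le CH'(q)\gamma^{3/4}+C\gamma^{3/2}$. A small fixed $\gamma$ shows that $H'(q)\ge c$. Since $H''$ is bounded and $H$ is monotone,
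\begin{equation}\label{eq:slope}
|H(x)-\alpha|\ge c|x-q|,\qquad|x|\le B .
\end{equation}

\emph{Bias.} Choose $\cK$ with $\cK(-\infty)=0$ and $\cK'$ compactly supported, such that $\int\cK'=1$ and $\int y^i\cK'(y)\,dy=0$ for $1\le i<r$. Then
\[
\Psi_0(a)=\int\cK'(y)H(x-y/t)\,dy=H(x)+O(t^{-r}).
\]
Hence $|\Psi(a)-H(x)|\le Ct^{-r}\le C\rho$.

\emph{The first two derivatives.} Let $h\in\R^M$ be a unit vector. Lemma \ref{lem:ibp}, with $w=h\cdot\Phi$ and $w=(h\cdot\Phi)^2$, bounds the first two derivatives of $\Psi_0$ at the true $a$ in direction $h$ by $C$.

Consider $E(z)=(\Psi-\Psi_0)(a+zh)$ for $|z|\le1$. We have $|E|\le Ct^{-r}$. Markov's inequality for $\Psi$ and direct differentiation of $\Psi_0$ give $|E'''|\le Ct^{6b}$. Taylor's formula at $z=\pm t^{-6b}$ now yields $|E'(0)|+|E''(0)|\le C$, since $r=12b$. Thus $\nabla\Psi(a)$ and $\nabla^2\Psi(a)$ have bounded operator norms, and
\begin{equation}\label{eq:low}
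|\nabla\Psi(a)|^2\le C,\qquad\|\nabla^2\Psi(a)\|_{\HS}^2\le CM .
\end{equation}

\emph{Variance.} The vectors $\hat a_i=Y^{[i]}\Phi(X^{[i]})$ are i.i.d.\ with mean $a$ and covariance at most $3^kI$. The degree of $\Psi$ is at most $t^b\le N^{1/3}\le N/2$. With $(N)_j=N(N-1)\cdots(N-j+1)$, define the $U$-statistic
\[
\hat H(x)=\sum_{j\ge0}\frac1{j!\,(N)_j}\sum_{i_1,\dots,i_j\ \rm distinct}\nabla^j\Psi(0)[\hat a_{i_1},\dots,\hat a_{i_j}].
\]
It is the unique symmetric function of $\hat a_1,\dots,\hat a_N$ that is affine in each argument and equals $\Psi$ on the diagonal. So the same formula holds with $\nabla^j\Psi(a)$ and $\hat a_i-a$ in place of $\nabla^j\Psi(0)$ and $\hat a_i$. In that form, terms with different index sets are orthogonal. Thus $\E\hat H(x)=\Psi(a)$. By \eqref{eq:low} and Lemma \ref{lem:poly},
\[
\Var\hat H(x)\le\sum_{j\ge1}\frac{3^{kj}\|\nabla^j\Psi(a)\|_{\HS}^2}{j!\,(N)_j}\le\frac CN+\frac{CM}{N^2}+C\sum_{j\ge3}(2\cdot3^kt^b\rho)^j .
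\]
Since $t^b\rho\le\rho^{2/3}$, the last sum is $O(\rho^2)$. Hence $\E\{\hat H(x)-H(x)\}^2\le C\varepsilon^2$ for every $x$.

\emph{Inversion.} On the grid $x_i=-B+i\varepsilon$, $0\le i\le2B/\varepsilon$, put
\[
\hat q=-B+\varepsilon\,\#\{i:\hat H(x_i)<\alpha\}.
\]
With $H$ in place of $\hat H$, this is within $\varepsilon$ of $q$. By \eqref{eq:slope} and Chebyshev's inequality,
\[
\E|\hat q-q|\le\varepsilon+\varepsilon\sum_i\min\Big\{1,\frac{C\varepsilon^2}{(x_i-q)^2}\Big\}\le C\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, lower bound]
We use a Gaussian prior, as is usual for the linear model. Write $X=(X_1,X')$ and let $e\sim N(0,1)$ be independent of $X$. The models below belong to $\mathcal C$ once $Y$ is divided by $8$, because they have $\|Y\|_4\le8$ and $|\nabla f|\ge1$.

The two models $Y=\mu+X_1+e$ with $\mu\in\{0,N^{-1/2}\}$ give $N$-path laws with Kullback--Leibler divergence $1/2$. Le Cam's two-point argument gives the bound $cN^{-1/2}$. This settles the case $p=1$.

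Let $p\ge2$. Let $\Phi'$ collect the non-constant basis elements that depend only on $X'$. Their number is $M'\ge M/(2k+2)$. Put $\kappa(x,x')=\Phi'(x)\cdot\Phi'(x')/M'$ and $\delta=c_0\min\{1,\sqrt{M'}/N\}$, where $c_0$ is small in terms of $k$ and $\alpha$. Compare
\[
\begin{aligned}
\mathsf H_0:&\quad Y=X_1+\{1+\delta\kappa(X',X')\}^{1/2}e,\\
\mathsf H_1:&\quad Y=X_1+\sqrt\delta\,\beta\cdot\Phi'(X')+e,\qquad\beta\sim N(0,I/M'),
\end{aligned}
\]
where $\beta$ is drawn once for all paths. The event $\mathcal E=\{1/100\le|\beta|^2\le10\}$ has probability at least $2/3$. Hypercontractivity shows that $\|Y\|_4\le8$ under $\mathsf H_0$, and under $\mathsf H_1$ for each $\beta$ in $\mathcal E$.

Given the scenarios, the vector $(Y^{[i]}-X_1^{[i]})_{i\le N}$ is centered Gaussian under both hypotheses. The covariance matrices $\Sigma_0,\Sigma_1\succeq I$ have the same diagonal. Their other entries differ by $\delta\kappa(X'^{[i]},X'^{[l]})$, which has second moment $\delta^2/M'$. The symmetrized divergence of the two Gaussian laws is
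\[
\tfrac12\tr\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le\tfrac12\|\Sigma_1-\Sigma_0\|_{\HS}^2 .
\]
Its expectation is at most $\delta^2N^2/(2M')\le c_0^2/2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $c_0/2\le1/6$.

Let $\mathcal N$ be the standard normal distribution function and $z=\mathcal N^{-1}(\alpha)<0$. Under $\mathsf H_0$ the quantile is $z$. Under $\mathsf H_1$, for $\beta$ in $\mathcal E$,
\[
\Pr(f\le z\mid\beta)=\E\big[\mathcal N\big(z-\sqrt\delta\,\beta\cdot\Phi'\big)\mid\beta\big]=\alpha+\tfrac12\delta|\beta|^2\mathcal N''(z)+O(\delta^{3/2})\ge\alpha+c\delta ,
\]
because $\mathcal N''(z)>0$. The density of $f$ is at most $1$, so its quantile is at most $z-c\delta$.

For any estimator, the probability of an error of at least $c\delta/2$ under $\mathsf H_0$, plus the probability of such an error jointly with $\mathcal E$ under $\mathsf H_1$, is therefore at least $1-1/6-1/3$. The minimax risk is thus at least a constant times $\min\{1,\sqrt M/N\}$. Together with the bound $cN^{-1/2}$, this completes the proof.
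\end{proof}

\end{document}
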